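# The Price of a Stationary Policy for Off-Policy Learning in CMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary policies suffice for planning in a Constrained Markov Decision Process (CMDP). We show that they are not minimax optimal for learning one offline. Let $H=(1-\gamma)^{-1}$. Suppose the data cover an optimal policy with concentrability coefficient $C^*$, and a policy of Slater margin $\varphi$ with a possibly much larger coefficient $\tilde C$. For $S$ states, $A$ actions and $I$ constraints, we prove that the sample complexity of finding an $\epsilon$-optimal policy with zero constraint violation is
$$\tilde\Theta\Big(\frac{\min\{SA,S+I\}}{\varphi^2}\Big(\frac{C^*H^3}{\epsilon^2}+\tilde CH\Big)\Big).$$
A mixture of two stationary policies attains this rate. Returning a single stationary policy also requires $\Omega\big(\frac{\tilde CH^2}{\varphi^2(1+\epsilon)}\big)$ samples, even with three states and a known Slater policy. We match this bound up to logarithms and a term of lower order in $1/\varphi$. In particular, there are problem classes whose optimal horizon exponent is 3 for mixtures and 4 for stationary policies.

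## 1 Introduction

A CMDP models sequential decisions that must earn reward while meeting safety requirements. It is a tuple $\mathcal M=(\mathcal S,\mathcal A,\mathbb P,r,u,\gamma,\rho_0)$ with $S$ states, $A$ actions, transition kernel $\mathbb P$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho_0$. The reward $r$ and the utilities $u_1,\dots,u_I$ take values in $[-1,1]$. The task is
$$\max_\pi\ J(\pi):=\mathbb E^\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)\quad\text{s.t.}\quad J_i^u(\pi):=\mathbb E^\pi\sum_{t\ge0}\gamma^tu_i(s_t,a_t)\ge0,\ \ i\in[I].\tag{1}$$
Throughout, $H=(1-\gamma)^{-1}$ and $\mathcal N=\min\{SA,S+I\}$.

Chen, Zhang and Wen [3] studied (1) with offline data. Their algorithm returns a safe, $\epsilon$-optimal stationary policy from $\tilde O(\mathcal NC^*H^4/(\varphi\epsilon)^2)$ samples. They also proved an $\Omega(\mathcal NC^*H^3/\epsilon^2)$ lower bound and showed that zero violation is impossible in general without Slater's condition.

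Their upper bound assumes that the data cover a strictly feasible policy as well as they cover an optimal one. A cautious fallback, such as idling a machine, may be rare in the logs. If its coefficient is $\tilde C\gg C^*$, their theorem applied at that coverage level gives $\tilde O(\mathcal N\tilde CH^4/(\varphi\epsilon)^2)$.

This paper determines how far that bound can be lowered. The answer depends on whether the output must be stationary. It involves three costs:
$$N_{\rm opt}=\frac{\mathcal NC^*H^3}{\varphi^2\epsilon^2},\qquad N_{\rm find}=\frac{\mathcal N\tilde CH}{\varphi^2},\qquad N_{\rm merge}=\frac{\tilde CH^2}{\varphi^2(1+\epsilon)}.$$
They pay, respectively, for learning a nearly optimal policy, finding a strictly feasible policy, and merging the two into one stationary policy.

| Sample complexity | Any policy | Stationary policy |
|---|---|---|
| Slater policy given | $N_{\rm opt}$ | $N_{\rm opt}+N_{\rm merge}$ |
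| Slater policy unknown | $N_{\rm opt}+N_{\rm find}$ | $N_{\rm opt}+N_{\rm find}+N_{\rm merge}$ |

*Table 1. Minimax rates up to logarithms, in the ranges stated in Corollary 5.3.*

**Main Contribution.**

- We prove that stationary outputs require $\Omega(N_{\rm merge})$ samples. If a known Slater policy is not covered, no sample size suffices for stationary outputs, while $\tilde O(N_{\rm opt})$ suffices for mixtures. With $O(H)$ states, the lower bound also holds for time-dependent Markov policies.
- We determine the minimax rate for unrestricted outputs. The cost of covering the Slater policy is additive and independent of $\epsilon$.
- We give a merging procedure whose leading cost is $N_{\rm merge}$, with no polynomial factor in $S$, $A$ or $I$. Its analysis uses a second-order expansion of the map from occupancy measures to policies.

**Related Work.** Single-policy concentrability goes back to [14], and the unconstrained offline rate $SC^*H^3/\epsilon^2$ was settled in [10]. With a generative model and one constraint, Vaswani, Yang and Szepesvári [15] showed that zero violation costs $SAH^3/(\varphi\epsilon)^2$. Lu [12] extended this to factored models. The term $N_{\rm opt}$ is what [3] and [15] together suggest. Our focus is on the other two terms, which are invisible when all policies are equally well covered.

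Offline CMDPs with function approximation are treated in [6, 7, 9]. The exact-feasibility guarantee of [6] assumes a realizable density ratio for the optimum of a tightened problem. These works do not determine the price of covering a Slater policy.

Memory is known to help in robust MDPs with non-rectangular uncertainty [17] and in Bayesian offline RL [5]. We know of no earlier separation between the minimax rates of stationary and mixed policies in tabular CMDPs.

Our upper bounds use several existing ideas. Mixing in a strictly feasible policy is standard [11]. Synthesizing episodes from stored transitions appears in [4, 13], and is combined with a net of policies in [16]. We also use the LP sparsity argument of [3] and the total variance identity used in [2].

## 2 Problem setup

### 2.1 Occupancy measures and policy classes

A policy may be randomized and history-dependent. It is *Markov* if its action distribution depends only on the current state and time. It is *stationary* if that distribution depends only on the state. A *mixture* draws one stationary policy at time zero and follows it forever.

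We write $z=(s,a)$ and $\nu^\pi(z)=\sum_t\gamma^t\,\mathbb P^\pi(z_t=z)$. For a vector $\nu$ on pairs, let $\nu(s)=\sum_a\nu(s,a)$. The occupancy measures are exactly the nonnegative solutions of the $S$ flow equations
$$\nu(s')=\rho_0(s')+\gamma\sum_z\nu(z)\,\mathbb P(s'|z).$$
Each solution is generated by the stationary policy
$$\pi(a|s)=\nu(s,a)/\nu(s),\tag{2}$$
defined arbitrarily where $\nu(s)=0$; see [1]. Every mixture therefore has a stationary equivalent, but that equivalent depends on the unknown $\mathbb P$.

### 2.2 Off-policy data and coverage

**Assumption 2.1.** The dataset consists of $N$ i.i.d. tuples $(s,a,s',r,\mathbf u)$ with $(s,a)\sim\mu$ and $s'\sim\mathbb P(\cdot|s,a)$. The observed reward and utilities lie in $[-1,1]$ and are unbiased given $(s,a)$. The learner can sample from $\rho_0$.

Following [3], let $\Pi(\psi)$ be the set of stationary policies with
$$\max_z\frac{\nu^\pi(z)}{H\mu(z)}\le\psi,\qquad\sum_z\frac{\nu^\pi(z)}{H\mu(z)}\le\mathcal N\psi,\tag{3}$$
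where $0/0=0$. The second inequality follows from the first when $\nu^\pi$ has at most $\mathcal N$ nonzero entries.

**Assumption 2.2.** Some optimal policy $\pi^*$ of (1) lies in $\Pi(C^*)$.

### 2.3 Coverage of the Slater policy

**Assumption 2.3.** Some $\tilde\pi\in\Pi(\tilde C)$ satisfies $J_i^u(\tilde\pi)\ge\varphi H$ for all $i$, where $\varphi\in(0,1]$.

The setting of [3] is $\tilde C=C^*$. Let $\operatorname{violation}(\pi)=\sum_i\max\{0,-J_i^u(\pi)\}$, and call $\pi$ *safe* if this is zero.

The *sample complexity* is the least $N$ for which some algorithm returns a safe policy with $J(\pi^*)-J(\hat\pi)\le\epsilon$, with probability at least $9/10$, on every instance satisfying these assumptions. The algorithm may know $C^*$, $\tilde C$ and $\varphi$. As in [3], safety is required of the returned policy itself, so randomizing the output does not count as returning a mixture. The notation $\lesssim$ hides universal constants.

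## 3 The Replay-and-Merge (RAM) algorithm

An *episode* of $\pi$ starts from $\rho_0$ and stops after each step with probability $1-\gamma$. Its length $\tau$ has mean $H$, and its expected visit counts are $\nu^\pi$. Its *score* $Y\in[-1,1]^{I+1}$ is the vector $(r,\mathbf u)$ observed at its last step. Thus
$$\mathbb E^\pi Y=j(\pi):=H^{-1}\big(J(\pi),J_1^u(\pi),\dots,J_I^u(\pi)\big),$$
with coordinates indexed by $0,\dots,I$.

Suppose $z$ occurs $N(z)$ times in the data. Split these tuples, in order, into a *first* and a *second queue*, each of length $q(z)=\lfloor N(z)/2\rfloor$.

To *replay* a policy $n$ times on one set of queues, start with full queues and generate $n$ episodes in succession. Each step at $z$ consumes the next tuple in the queue of $z$. An episode that meets an empty queue *fails* and is discarded.

Set $\psi_0=C^*$, $\psi_1=\tilde C$, and
$$\iota=\Big\lceil20\log\frac{2NHSAI}\delta\Big\rceil,\quad f=18\mathcal N\iota,\quad n_k=\Big\lfloor\frac N{32H\psi_k}\Big\rfloor,\quad\omega_k=3\sqrt{\frac{\mathcal N\iota}{n_k}}.$$
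The mixing weights are $w_1=\alpha:=\epsilon/(4H)$ and $w_0=1-\alpha$.

Let $M=\lceil10NHA/\delta\rceil$. Let $\mathcal P$ consist of the stationary policies with at most $5\mathcal N$ nonzero entries, all multiples of $1/M$. Then $|\mathcal P|\le(SAM+1)^{5\mathcal N}\le e^{\mathcal N\iota}$.

**Algorithm 1 (RAM).**

1. For $k=0,1$, replay each $\pi\in\mathcal P$ $n_k$ times on the first queues. Call $\pi$ *$k$-accepted* if at most $f$ episodes fail. Let $\hat j^k(\pi)$ be the total score of the successful episodes divided by $n_k$.
2. Let $\pi_0$ maximize $\hat j^0_0$ among the 0-accepted policies with $\min_{i\ge1}\hat j^0_i\ge-2\omega_0$.
3. Let $\pi_1$ maximize $\min_{i\ge1}\hat j^1_i$ among the 1-accepted policies. If $\tilde\pi$ is given, skip this search and set $\pi_1=\tilde\pi$.
4. **Mixture output:** $\pi_{\rm mix}$ follows $\pi_k$ with probability $w_k$.
5. Replay each $\pi_k$ $n_k'=\lfloor n_k/256\rfloor$ times on the second queues. Let $\hat x_k(s)$ be the number of visits to $s$ by successful episodes, divided by $n_k'$.
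6. **Stationary output:** obtain $\hat\pi$ by applying (2) to $\hat\nu(s,a)=\sum_kw_k\hat x_k(s)\pi_k(a|s)$.

If a search has no candidate, the output is arbitrary. The algorithm uses neither $\mu$ nor $\varphi$. Its search over $\mathcal P$ is exhaustive, so our guarantees concern samples and not running time.

## 4 The sample complexity of RAM

### 4.1 Main results of RAM

Define the remainder
$$N_{\rm rem}=\frac{\mathcal NH^2}{\varphi}\Big(\frac{C^*H}\epsilon+\tilde C\Big).$$
It grows as $1/\varphi$, while the three main terms grow as $1/\varphi^2$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, with $\epsilon\in(0,H]$ and $\delta\in(0,1)$. For a universal constant $c$, each statement below holds with probability at least $1-\delta$.*

1. *If $N\ge c\iota(N_{\rm opt}+N_{\rm find})$, then $\pi_{\rm mix}$ is safe and $\epsilon$-optimal.*
2. *If $N\ge c\iota^2(N_{\rm opt}+N_{\rm find}+N_{\rm merge}+N_{\rm rem})$, then $\hat\pi$ is safe and $\epsilon$-optimal.*

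*If $\tilde\pi$ is given, $N_{\rm find}$ can be dropped from both conditions, and statement 1 needs no coverage of $\tilde\pi$.*

### 4.2 The analysis of RAM

The first step shows that the searches find good policies, and that these policies can be replayed on fresh data. The proof is in Appendix A.

**Proposition 4.2.** *Suppose $n_k\ge324\mathcal N\iota$ for each search that is run. With probability at least $1-\delta/2$,*
$$j_0(\pi_0)\ge j_0(\pi^*)-3\omega_0,\qquad j_i(\pi_0)\ge-3\omega_0,\qquad j_i(\pi_1)\ge\varphi-3\omega_1\quad(i\ge1),$$
*and each replay in Step 5 has at most $90\mathcal N\iota$ failures. If $\tilde\pi$ is given, $\omega_1$ may be replaced by $0$.*

Next we expand the map (2). Fix one coordinate of the score and a stationary policy $\pi$. Let $V(s)$ and $Q(s,a)$ be the expected scores of $\pi$-episodes started at $s$ and at $(s,a)$. Put $\mathrm{Adv}=Q-V$.

**Lemma 4.3.** *Let $\nu=\nu^\pi$ and $\hat\nu=\nu+g+h\ge0$, where $g$ vanishes outside the support of $\nu$. If $\hat\pi$ is obtained from $\hat\nu$ by (2), then in the fixed coordinate*
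$$\big|j(\hat\pi)-j(\pi)-\langle\hat\nu,\mathrm{Adv}\rangle\big|\lesssim\mathcal E:=\sum_z\frac{g(z)^2}{\nu(z)}+\|h\|_1.$$

When $\hat\nu$ satisfies the flow equations, the left side is zero by the performance difference lemma [8]. Lemma 4.3, proved in Appendix B, does not need those equations. Its linear term is a scalar sample average in our application, so the dimension enters only through $\mathcal E$. Appendix C derives the following consequence.

**Proposition 4.4.** *Suppose $n_0,n_1\ge256$. With probability at least $1-\delta/2$, if each replay in Step 5 has at most $90\mathcal N\iota$ failures, then*
$$\|j(\hat\pi)-j(\pi_{\rm mix})\|_\infty\lesssim\sum_{k=0,1}\left(\sqrt{\frac{w_k\min\{1,w_kH\}\,\iota}{n_k}}+\frac{w_k\mathcal NH\iota^2}{n_k}\right).\tag{4}$$

*Proof of Theorem 4.1.* We have $n_k\asymp N/(H\psi_k)$. For large $c$, the sample size gives $\omega_0\le\alpha\varphi/12$ and $\omega_1\le\varphi/12$. Proposition 4.2 then yields, for $i\ge1$,
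$$j_i(\pi_{\rm mix})\ge-\frac{\alpha\varphi}4+\frac{3\alpha\varphi}4=\frac{\alpha\varphi}2,\qquad j_0(\pi_{\rm mix})\ge j_0(\pi_0)-2\alpha\ge j_0(\pi^*)-\frac{9\alpha}4.$$
Since $\alpha H=\epsilon/4$, this proves statement 1.

For statement 2, it suffices to make the error in (4) at most $\alpha\varphi/2$. The square root for $k=0$ is controlled by $N_{\rm opt}$. The one for $k=1$ requires
$$n_1\gtrsim\frac{\iota\min\{1/\alpha,H\}}{\varphi^2}\asymp\frac{\iota H}{\varphi^2(1+\epsilon)},$$
which $N_{\rm merge}$ provides. The two remaining terms are controlled by $N_{\rm rem}$. ∎

## 5 Lower bounds of sample complexity

In this section and Appendix D, $c_0>0$ is a sufficiently small universal constant, and
$$\tilde C\ge C^*\ge8,\qquad\varphi\le c_0,\qquad1+\epsilon\le c_0H.\tag{5}$$

**Theorem 5.1.** *Let $1\le N\le c_0N_{\rm merge}$. There are two instances satisfying Assumptions 2.1–2.3, with $S=3$, $A=I=2$ and the same $r,u,\rho_0,\mu,\tilde\pi$, that have the following property. For any algorithm with stationary output $\hat\pi$, on one of the two instances, with probability at least $1/3$,*
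$$J(\pi^*)-J(\hat\pi)>\epsilon\qquad\text{or}\qquad\operatorname{violation}(\hat\pi)\ge c_0\min\Big\{\varphi H,\sqrt{C^*H^3/N}\Big\}.$$
*With $S\le H+3$ instead of $S=3$, the same holds for all algorithms with Markov output.*

The rate $\sqrt{C^*H^3/N}$ is the violation lower bound that [3] obtains, for constant $S$, when Slater's condition fails. Theorem 5.1 shows that an $\epsilon$-optimal stationary learner can face this violation even with a Slater policy in hand.

**Theorem 5.2.** *Let $S\ge8$, $A\ge4$, $I\ge1$ and $\varphi\le c_0/\log\mathcal N$. For unrestricted outputs, the sample complexity is $\Omega(N_{\rm opt}/\log\mathcal N)$ even if $\tilde\pi$ is given. If $\tilde\pi$ is unknown, it is also $\Omega(N_{\rm find}/\log\mathcal N)$.*

**Corollary 5.3.** *Assume the conditions of Theorem 5.2 and $I\ge2$. Then, up to logarithms:*

1. *The "any policy" column of Table 1 is exact.*
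2. *The stationary column is exact if $\varphi\mathcal N(1+\epsilon)=O(1)$.*
3. *The stationary entry for unknown $\tilde\pi$ is also exact if $\varphi H=O(1)$.*

*Proof.* Theorem 5.1 extends to larger sizes by adding unreachable states and duplicating actions and constraints. Combine it with Theorems 4.1 and 5.2 and the identities
$$N_{\rm rem}=\varphi\epsilon N_{\rm opt}+\varphi\mathcal N(1+\epsilon)N_{\rm merge}=\varphi\epsilon N_{\rm opt}+\varphi HN_{\rm find}.\qquad∎$$

For example, fix $S,A,I$, let $\epsilon\le1$, and take $\tilde C=C^*H^2/\epsilon^2$. The sample complexity is then
$$\tilde\Theta\Big(\frac{C^*H^3}{\varphi^2\epsilon^2}\Big)\ \text{ for mixtures},\qquad\tilde\Theta\Big(\frac{C^*H^4}{\varphi^2\epsilon^2}\Big)\ \text{ for stationary policies}.$$

**Remark 5.4.** When $\tilde\pi$ is unknown, $N_{\rm merge}$ can dominate only if $H\gtrsim\mathcal N(1+\epsilon)$. When $\tilde\pi$ is given, the separation grows without bound in $\tilde C$. We leave open the stationary rate for $I=1$, and whether $N_{\rm rem}$ can be removed outside the ranges of Corollary 5.3.

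We now prove the three-state case of Theorem 5.1. The remaining proofs are in Appendix D.

**State, action and transition.** The states are the initial state $o$ and two signs $\sigma=\pm1$. The two actions at $o$ lead to a random sign with mean $\frac12+\eta$ and $-\frac12+\eta$, respectively. At a sign there are two actions:

- *Work* keeps the sign.
- *Rest* keeps it with probability $1-p$, and otherwise redraws it with mean $\theta$.

The two instances have $(\eta,\theta)=\pm(\eta_0,\theta_0)$, where
$$b=4\varphi,\quad p=\frac1{2(1+\epsilon)},\quad\kappa=\gamma Hp,\quad\theta_0=\frac{8b}\kappa,\quad\eta_0=\min\Big\{b,\frac1{10}\sqrt{\frac{C^*H}N}\Big\}.$$
By (5), $\theta_0\le b\le1/5$.

**Constraints and reward.** Resting has reward $-1$, and every other reward is zero. The utilities vanish at $o$. At the signs they are
$$u_1(\sigma,\cdot)=b\,\mathbb I\{\text{rest}\}+\sigma/2,\qquad u_2(\sigma,\cdot)=b\,\mathbb I\{\text{rest}\}-\sigma/2.$$
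The constraints ask for balanced signs, and resting earns tolerance.

A mixture that rests throughout an $\alpha$ fraction of episodes earns tolerance of order $\alpha b$. The unknown $\theta$ shifts its balance by at most $\alpha\theta_0$. A stationary policy spreads the same amount of rest over all episodes, and each redraw then persists for a long time. The calculation below shows that its balance shifts by order $\kappa\alpha\theta_0$, which exceeds the tolerance earned.

**Values of a stationary policy.** Let the randomization at $o$ give mean sign $m_0+\eta$. Write the resting probability at $\sigma$ as $a+\sigma a'$, so that $|a'|\le a$. The numbers $m_0,a,a'$ depend only on the policy.

The signs have total occupancy $\gamma H$. Under their normalized occupancy, let $m$ be the mean sign and let $w=a+a'm$ be the frequency of resting. Then
$$J=-\gamma Hw,\qquad J_1^u=\gamma H(bw+m/2),\qquad J_2^u=\gamma H(bw-m/2).\tag{6}$$
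Subtracting the flow equations of the two signs gives $m=m_0+\eta+\kappa(\theta w-am-a')$. Equivalently,
$$m\,(1+\kappa a-\kappa\theta a')=(m_0-\kappa a')+(\eta+\kappa a\theta).\tag{7}$$

**Optimal policy and Slater policy.** Choosing $m_0=-\eta$ and never resting gives $m=w=0$. This policy is safe and has value $0$, so it is optimal.

Let $\tilde\pi$ choose $m_0=0$ and always rest. By (7), $|m|=|\eta+\kappa\theta|/(1+\kappa)\le b$. Both utility values are therefore at least $\gamma Hb/2\ge\varphi H$.

**Reference distribution.** Give mass $1/(HC^*)$ to each pair at $o$ and $1/\tilde C$ to each resting pair. Split the remaining mass equally between the working pairs, so that each gets at least $1/4$. The largest ratio in (3) is at most $C^*$ for $\pi^*$ and at most $\tilde C$ for $\tilde\pi$. Both occupancies have four nonzero entries and $\mathcal N=5$, so the assumptions hold.

**No stationary policy serves both instances.** Call a policy *good* for an instance if $J\ge-\epsilon$ and its violation is at most $\gamma H\eta_0/10$. By (6), a good policy has
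$$|m|\le2bw+\eta_0/5\le1/2.$$
Hence $a/2\le w\le3a/2$, and $\kappa a\le2\kappa w\le2p\epsilon\le1$. The factor multiplying $m$ in (7) thus lies in $(0,5/2]$. Since $\kappa\theta_0=8b$, we obtain
$$\big|(m_0-\kappa a')\pm(\eta_0+8ba)\big|\le\tfrac52\big(3ba+\eta_0/5\big)=\tfrac{15}2ba+\tfrac12\eta_0,$$
with the sign of the instance. If this held for both signs, the triangle inequality would give $\eta_0+8ba\le\frac12\eta_0+\frac{15}2ba$. That is impossible.

**The data cannot distinguish the instances.** The KL divergence between random signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$. A sample at $o$ therefore contributes at most $8\eta_0^2$. By convexity, a resting sample contributes at most $8p\theta_0^2$. The divergence between the two datasets is at most
$$\frac{16N\eta_0^2}{HC^*}+\frac{16Np\theta_0^2}{\tilde C}\le0.16+O\Big(\frac N{N_{\rm merge}}\Big)\le0.2.\tag{8}$$
By Pinsker's inequality, their total variation distance is below $1/3$. The two sets of good policies are disjoint. So on one instance the output is not good with probability at least $1/3$. ∎

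If the resting pairs are given mass zero, the same proof applies for every $N$. This gives the impossibility for an uncovered Slater policy stated in the introduction.

## Appendix A. Proof of Proposition 4.2

### A.1 Notation and supporting lemmas

Put $\bar q=q+\iota$. If $N\mu(z)>8\iota$, a Chernoff bound gives $N(z)\ge N\mu(z)/2$ except with probability $e^{-\iota}$. Hence $N\mu\le8\bar q$ at every pair, except with probability $SAe^{-\iota}$. Condition on counts with this property. The queue entries remain independent, and (3) gives
$$\max_z\frac{n_k\nu^\pi(z)}{\bar q(z)}\le\frac14,\qquad\sum_z\frac{n_k\nu^\pi(z)}{\bar q(z)}\le\mathcal N\qquad\text{for }\pi\in\Pi(\psi_k).\tag{9}$$

For the analysis, complete each failed episode using fresh samples. Every step then uses a previously unread independent sample. The *completed episodes* of a fixed policy are therefore i.i.d. with the correct law. Together with $q$, they determine which episodes fail. We write $\mathbb P^\pi(B)$ for the probability that an episode visits a set $B$ of pairs.

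**Lemma A.1.** *Let $\pi$ be stationary, $\nu=\nu^\pi$ and $\ell\ge1$. Suppose*
$$\max_{z\notin B}\frac{n\nu(z)}{\bar q(z)}\le\frac14,\qquad\sum_{z\notin B}\frac{n\nu(z)}{\bar q(z)}\le\ell,\qquad n\mathbb P^\pi(B)\le\ell\iota.$$
*Then a replay of $n$ episodes has at most $18\ell\iota$ failures, except with probability $(SA+1)e^{-\iota}$.*

*Proof.* Fix $z\notin B$ with $\nu(z)>0$, and let $h$ be the probability of visiting it. Given a visit, the number $X$ of visits is geometric with some mean $g\ge1$, and $\nu(z)=hg$. Such a geometric variable has moment generating function $1/(1-g(1-e^{-\lambda}))$, which is at most $2$ at $\lambda=1/(2g)$. Thus $\mathbb Ee^{X/(2g)}\le e^h$.

Call $z$ *deep* if $\bar q(z)\ge8g\iota$. In that case $q(z)\ge7\bar q(z)/8$. The completed episodes visit a deep $z$ more than $q(z)$ times with probability at most
$$\exp\Big(\frac{2n\nu(z)-q(z)}{2g}\Big)\le\exp\Big(-\frac{3\bar q(z)}{16g}\Big)\le e^{-\iota}.$$
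Outside these events, every failed episode visits $B$ or a pair that is not deep.

A pair outside $B$ that is not deep has $h\le8\iota\nu(z)/\bar q(z)$. The number of episodes visiting $B$ or such a pair is therefore binomial with mean at most $9\ell\iota$. A Chernoff bound finishes the proof. ∎

The next lemma is a converse: a replay with few failures certifies coverage.

**Lemma A.2.** *For stationary $\pi$, let $B_\pi=\{z:n\nu^\pi(z)>64q(z)\}$ and $p=\mathbb P^\pi(B_\pi)$. If $np>64f$, then a replay of $n$ episodes has at most $f$ failures with probability at most $e^{-f}$.*

*Proof.* For $z\in B_\pi$, let $\chi(z)$ be the probability that an episode never visits $B_\pi$ again after a step at $z$. Set $\chi=0$ elsewhere, and let $W=\sum_{t<\tau}\chi(z_t)$.

Decomposing by the last visit to $B_\pi$ gives $\langle\nu^\pi,\chi\rangle=p$. It also gives $\mathbb E_zW=1$ for an episode started at any $z\in B_\pi$. By the Markov property,
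$$\mathbb E_zW^2\le2\,\mathbb E_z\sum_t\chi(z_t)\sum_{t'\ge t}\chi(z_{t'})=2.$$
Applying the Paley–Zygmund inequality at the first visit to $B_\pi$ gives $\mathbb P^\pi(W\ge1/2)\ge p/8$. So at least $np/16$ completed episodes have $W\ge1/2$, except with probability $e^{-np/64}\le e^{-f}$.

Suppose this happens and at most $f$ episodes fail. The total of $W$ over successful episodes is then more than $3np/128$. These episodes use at most $q(z)$ tuples at each $z$, so the same total is at most $\langle q,\chi\rangle\le np/64$. This is a contradiction. ∎

**Lemma A.3.** *For each $\pi\in\Pi(\psi_k)$ there is a $\pi'\in\mathcal P$ with $\|j(\pi')-j(\pi)\|_\infty\le1/N$ that is $k$-accepted except with probability $\delta/10+(SA+1)e^{-\iota}$.*

*Proof.* Take a vertex of the polytope of occupancy measures that satisfy (3) and have the same $I+1$ values as $\pi$. Besides the bounds $0\le\nu\le\psi_kH\mu$, this polytope has $S+I+2$ constraints. Hence at most $S+I+2$ coordinates lie strictly between their bounds. By the sum condition in (3), at most $\mathcal N$ coordinates equal a positive upper bound.

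Apply (2) to the vertex, using one fixed action at each unvisited state. The resulting policy has at most $\min\{SA,\ \mathcal N+2S+I+2\}\le5\mathcal N$ nonzero entries. By (9) and Lemma A.1 with $B=\emptyset$, its replay has at most $f$ failures, except with probability $(SA+1)e^{-\iota}$.

Round this policy to the $1/M$ grid without enlarging its support. Each action distribution moves by at most $A/M$ in total variation. The law of one episode moves by at most $HA/M\le\delta/(10N)$. Both claims follow because $n_k\le N$. ∎

### A.2 Analysis

By Hoeffding's inequality and $|\mathcal P|\le e^{\mathcal N\iota}$, the average completed score of every $\pi\in\mathcal P$ is within $2\sqrt{\mathcal N\iota/n_k}$ of $j(\pi)$ in each coordinate. This fails with probability at most $2(I+1)e^{-\iota}$. Discarding at most $f$ episodes changes the average by at most $f/n_k\le\sqrt{\mathcal N\iota/n_k}$. Every $k$-accepted policy therefore has $\|\hat j^k-j\|_\infty\le\omega_k$.

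Apply Lemma A.3 to $\pi^*$ and $\tilde\pi$. It supplies accepted candidates whose estimates are within $2\omega_0$ of $j(\pi^*)$ and within $2\omega_1$ of $j(\tilde\pi)$. The selection rules in Steps 2 and 3 now give the three value bounds.

By Lemma A.2 and a union bound, every $k$-accepted policy has $n_k\mathbb P^\pi(B_\pi)\le64f$, except with probability $e^{-\iota}$. Condition on the selected policies, which are independent of the second queues. Since $n_k'\le n_k/256$,
$$n_k'\nu^{\pi_k}\le q/4\ \text{ outside }B_{\pi_k},\qquad n_k'\mathbb P^{\pi_k}(B_{\pi_k})\le f/4\le5\mathcal N\iota.$$
As $\pi_k$ has at most $5\mathcal N$ nonzero entries, Lemma A.1 applies with $\ell=5\mathcal N$. It gives at most $90\mathcal N\iota$ failures. For a given $\tilde\pi$, use (9) and $B=\emptyset$ instead.

The exceptional probabilities total at most $\delta/5+100SAIe^{-\iota}\le\delta/2$. ∎

## Appendix B. Proof of Lemma 4.3

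**Linearizing the policy.** On the support of $\nu$, define
$$G=\frac g\nu,\qquad K=\frac h\nu,\qquad\bar G(s)=\frac{g(s)}{\nu(s)},\qquad\bar K(s)=\frac{h(s)}{\nu(s)},\qquad\beta=\bar G+\bar K.$$
Write $\xi:=\hat\pi/\pi-1=\xi'+\xi''$, where $\xi'=G-\bar G$. Then $\sum_a\pi(a|s)\xi'(s,a)=0$, and
$$\langle\nu,\xi'^2+\bar G^2\rangle\le\mathcal E,\qquad\langle\nu,|K|+|\bar K|\rangle\le2\mathcal E,\qquad\min\{1,\beta^2\}\le2\bar G^2+2|\bar K|.$$

At a state with $\beta\ge-1/2$, we have $\xi''=(K-\bar K-\beta\xi')/(1+\beta)$ and $|\beta|/(1+\beta)\le2\min\{1,|\beta|\}$. Hence
$$|\xi''|\le2|K|+2|\bar K|+\xi'^2+\min\{1,\beta^2\}.$$
At a state with $\beta<-1/2$, the bound $\sum_a\pi|\xi|\le2$ gives
$$\sum_a\pi|\xi''|\le3+\sum_a\pi\xi'^2\le12\min\{1,\beta^2\}+\sum_a\pi\xi'^2.$$
Summing over states yields $\langle\nu,|\xi''|\rangle\lesssim\mathcal E$.

**Linearizing the episode law.** Along a $\pi$-episode, write $\xi_t=\xi(z_t)$ and define
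$$L=\prod_{t<\tau}(1+\xi_t),\qquad Z=\sum_{t<\tau}\xi'_t,\qquad U=Z^2+\sum_{t<\tau}\big(\xi_t'^2+|\xi_t''|\big).$$
The $\xi_t'$ are martingale differences. So $\mathbb EZ=0$, $\mathbb EZ^2=\langle\nu,\xi'^2\rangle$ and $\mathbb EU\lesssim\mathcal E$.

We claim that $1+Z-L\le20U$. If $U\ge1/16$, this follows from $L\ge0$ and $1+\sqrt U\le20U$. If $U<1/16$, then every $|\xi_t|\le1/2$, and
$$L\ge1+\log L\ge1+\sum_t(\xi_t-\xi_t^2)\ge1+Z-2U.$$

The variable $L$ is the density of the absolutely continuous part of the $\hat\pi$-episode law. Thus $|j(\hat\pi)-\mathbb E[LY]|\le1-\mathbb EL$. Moreover,
$$0\le1-\mathbb EL=\mathbb E[1+Z-L]\le20\,\mathbb EU.$$
Because this mean is nonnegative, the claim also gives $\mathbb E|1+Z-L|\le40\,\mathbb EU$. Therefore
$$|j(\hat\pi)-j(\pi)-\mathbb E[ZY]|\le60\,\mathbb EU\lesssim\mathcal E.$$

Finally, $\mathbb E[ZY]=\langle\nu,\xi'Q\rangle=\langle g,\mathrm{Adv}\rangle$. Since $\langle\nu,\mathrm{Adv}\rangle=0$, this differs from $\langle\hat\nu,\mathrm{Adv}\rangle$ by at most $2\|h\|_1$. ∎

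## Appendix C. Proof of Proposition 4.4

Condition on the counts and on $\pi_0,\pi_1$. Put $\nu_k=\nu^{\pi_k}$ and $\nu=\sum_kw_k\nu_k$. Let $\pi$ be the stationary policy of $\nu$, so that $j(\pi)=j(\pi_{\rm mix})$. Write $\hat\nu_k(s,a)=\hat x_k(s)\pi_k(a|s)$ and $b_k=H\iota^2/n_k'$.

We have $\mathbb P(\tau>H\iota)\le e^{1-\iota}$. So all completed episodes in Step 5 have length at most $H\iota$, except with probability $6Ne^{-\iota}$.

Let $F$ be a function of an episode with $|F|\le2\tau$, and let $\bar F$ be its average over the completed $\pi_k$-episodes. Replacing $F$ by $F\,\mathbb I\{\tau\le H\iota\}$ changes its mean by $O(H\iota e^{-\iota})=O(b_k)$. Bernstein's inequality for the truncated variable gives
$$|\bar F-\mathbb EF|\lesssim\sqrt{\iota\,\mathbb EF^2/n_k'}+b_k,\tag{10}$$
except with further probability $2e^{-\iota}$. We use (10) for $2(S+I+1)$ functions, so the total exceptional probability is below $\delta/2$. The failed episodes contribute at most $90\mathcal Nb_k$ in total to the average visit counts.

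**Bounding the remainder.** The number of visits to $s$ has second moment at most $2H\nu_k(s)$. By (10), its average $\bar x_k(s)$ over completed episodes satisfies
$$|\bar x_k(s)-\nu_k(s)|\lesssim\sqrt{b_k\nu_k(s)}+b_k.$$
Define
$$g_k(s,a)=\big(\bar x_k(s)-\nu_k(s)\big)\pi_k(a|s)\,\mathbb I\{\nu_k(s)\ge b_k\},\qquad h_k=\hat\nu_k-\nu_k-g_k.$$
Then $\sum_zg_k^2/\nu_k\lesssim Sb_k$ and $\|h_k\|_1\lesssim\mathcal Nb_k$.

Take $g=\sum_kw_kg_k$ and $h=\sum_kw_kh_k$. The Cauchy–Schwarz inequality gives $g^2/\nu\le\sum_kw_kg_k^2/\nu_k$. Since $S\le\mathcal N$, the remainder in Lemma 4.3 satisfies $\mathcal E\lesssim\mathcal N\sum_kw_kb_k$.

**Bounding the linear term.** Fix a coordinate of the score. We have
$$\langle\hat\nu,\mathrm{Adv}\rangle=\sum_kw_k\langle\hat\nu_k-\nu_k,\mathrm{Adv}\rangle.$$
Up to $O(\mathcal Nb_k)$, the $k$th inner product equals $\bar F_k-\mathbb EF_k$, where
$$F_k=\sum_{t<\tau}\sum_a\pi_k(a|s_t)\,\mathrm{Adv}(s_t,a).$$

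Let $V_t=V(s_t)$ for $t<\tau$, and let $V_\tau=Y$. Define $D(z)=\mathbb E[(V_{t+1}-V_t)^2\mid z_t=z,\ t<\tau]$, which is at most $4$. Under $\pi$, the sequence $V_t$ is a martingale in $[-1,1]$, so $\langle\nu,D\rangle\le1$. Consequently
$$w_k\langle\nu_k,D\rangle\le\min\{1,4w_kH\}.$$

Under $\pi_k$, the $t$th summand of $F_k$ is the conditional mean of $V_{t+1}-V_t$ given the history up to $s_t$. Thus $Y-V_0-F_k$ is a martingale sum with second moment at most $\langle\nu_k,D\rangle$. It follows that
$$w_k^2\,\mathbb EF_k^2\le8w_k^2+2w_k^2\langle\nu_k,D\rangle\lesssim w_k\min\{1,w_kH\}.$$
Applying (10) and Lemma 4.3 in each coordinate proves (4). ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1 for Markov policies

**Construction.** Let $T=\lfloor H/2\rfloor$. Use the state $o$ and the states $(t,\sigma)$ for $1\le t\le T+1$. The actions at $o$ draw a sign in layer 1 as in Section 5.

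In a layer $t\le T$, work and rest act on the sign as before and advance to the next layer. Resting gives reward $-1$ and utility $b$ for both constraints. Layer $T+1$ is absorbing, with utilities $\sigma/2$ and $-\sigma/2$. All other rewards and utilities are zero. The instances again have $(\eta,\theta)=\pm(\eta_0,\theta_0)$, now with
$$b=10\varphi,\quad p=\frac1{20(1+\epsilon)},\quad\theta_0=\frac{7b}{pH},\quad\eta_0=\min\Big\{2\varphi,\frac1{10}\sqrt{\frac{C^*H}N}\Big\}.$$
By (5), $\theta_0\le2\varphi$ and $\gamma^{T+1}\ge0.45$.

Layer $t\le T$ is visited only at time $t$. A Markov policy is therefore described by $m_0$ and resting probabilities $a_t+\sigma a_t'$. Let $m_t$ be the mean sign in layer $t$. Put $w_t=a_t+a_t'm_t$ and $y=\sum_{t=1}^T\gamma^tw_t$. Then
$$m_1=m_0+\eta,\qquad m_{t+1}=(1-pa_t)m_t+p\theta w_t-pa_t',\tag{11}$$
and the values are $J=-y$ and $J^u_{1,2}=by\pm\gamma^{T+1}Hm_{T+1}/2$.

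Choosing $m_0=-\eta$ and never resting is optimal. Choosing $m_0=0$ and always resting gives $y\ge H/5$ and $|m_{T+1}|\le2\varphi$, so it has margin $\varphi$.

Give mass $1/(HC^*)$ to each pair at $o$ and to each working pair. Give mass $1/(H\tilde C)$ to each resting pair. Split the remaining mass, which is at least $1/2$, between one action at each absorbing state, and let both policies use that action. Their occupancies have $S+1\le\mathcal N$ nonzero entries and satisfy the required bounds in (3).

**No Markov policy serves both instances.** Call a policy good if $y\le\epsilon$ and its violation is at most $H\eta_0/10$. A good policy has
$$|m_{T+1}|\le5by/H+\eta_0/2\le1/4.\tag{12}$$
Also $|m_{t+1}-m_t|\le2pw_t$ and $2p\sum_tw_t\le5p\epsilon\le1/4$. Hence every $|m_t|\le1/2$. This implies $a_t\le2w_t$ and $\prod_t(1-pa_t)\ge3/4$.

Suppose a policy is good for both instances, and mark their quantities with superscripts $\pm$. By (11), the difference $d_t=m_t^+-m_t^-$ satisfies
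$$d_1=2\eta_0,\qquad d_{t+1}=(1-pa_t)d_t+p\theta_0(w_t^++w_t^-).$$
Therefore
$$d_{T+1}\ge\tfrac32\eta_0+\tfrac{21}4\,b(y^++y^-)/H.$$
But (12) gives $d_{T+1}\le\eta_0+5b(y^++y^-)/H$, a contradiction.

The resting pairs have total mass at most $1/\tilde C$, and $p\theta_0^2\lesssim\varphi^2(1+\epsilon)/H^2$. So (8) holds again, and the same testing argument completes the proof. ∎

### D.2 Proof of Theorem 5.2

**Construction.** Let $\rho_0$ be uniform on $S-4$ decision states, where reward and utility are zero. The other four states $(g,\sigma)\in\{0,1\}\times\{\pm1\}$ are absorbing, with reward $1-g$ and utility $\sigma/2+2\varphi g$. All $I$ constraints use this utility. Put
$$\ell=\min\Big\{\Big\lfloor\frac A4\Big\rfloor,\Big\lfloor\frac{\mathcal N-2}{S-4}\Big\rfloor\Big\},\qquad K=(S-4)\ell.$$
Then $\mathcal N/16\le K\le\mathcal N-2$.

Each decision state has $\ell$ couples of actions of each type $g\in\{0,1\}$. In each couple one action is *good* and the other is *bad*, with labels chosen independently and uniformly. An action of type $g$ leads to $(g,\sigma)$. The sign has mean $0$ if the action is good and $-\Delta_g$ if it is bad. Any leftover action leads to $(0,-1)$ and counts as a bad action of type 0.

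Give each action in a type-$g$ couple mass $\mu_g=1/(HK\psi_g)$. Split the remaining mass equally among the absorbing states, on one action each. The policy that plays these actions and is uniform on the good actions of type $g$ lies in $\Pi(\psi_g)$. It is optimal for $g=0$, and it has margin $2\gamma\varphi\ge\varphi$ for $g=1$.

For an arbitrary policy, let $x_g$ be the probability that its first action has type $g$. Let $y_g$ be the probability that this action has type $g$ and is bad. Then
$$J(\pi^*)-J=\gamma Hx_1,\qquad J^u\le\gamma H\Big(2\varphi x_1-\frac{\Delta_0y_0+\Delta_1y_1}2\Big).\tag{13}$$

**The labels stay uncertain.** Let $\Lambda=\log(40K)$. Suppose that, for both $g$ and a small universal constant $c_1$,
$$\Delta_g\Lambda\le c_1,\qquad N\mu_g\Delta_g^2\Lambda\le c_1.\tag{14}$$
The posterior factorizes over couples. The log-likelihood ratio of a type-$g$ couple is a sum of $N$ independent terms. Each has magnitude at most $2\Delta_g$, and its mean and second moment are $O(\mu_g\Delta_g^2)$. By Bernstein's inequality and a union bound, with probability at least $0.9$ all these log-ratios have magnitude
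$$O\Big(N\mu_g\Delta_g^2+\sqrt{N\mu_g\Delta_g^2\Lambda}+\Delta_g\Lambda\Big)\le0.4.$$

On this event, each action is bad with posterior probability at least $0.4$. Condition also on the output, which carries no further information about the labels. Then $y_g\in[0,x_g]$ has posterior mean at least $0.4x_g$. Thus, for either $g$,
$$\mathbb P\big(y_g\ge x_g/5\ \big|\ \text{data, output}\big)\ge1/4.\tag{15}$$

**The term $N_{\rm opt}$.** Take $\Delta_0=100\varphi\epsilon/H$ and $\Delta_1=0$. The policy that is uniform on the first actions of the type-1 couples has margin $\varphi$ and lies in $\Pi(\tilde C)$ in every instance. It can therefore be given to the learner.

Condition (14) holds when $N$ is at most a small multiple of $N_{\rm opt}/\log\mathcal N$. An $\epsilon$-optimal output has $x_1\le2\epsilon/H$ and $x_0\ge1/2$. If $y_0\ge x_0/5$, then (13) gives $J^u\le\gamma(4\varphi\epsilon-5\varphi\epsilon)<0$.

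**The term $N_{\rm find}$.** Take $\Delta_1=25\varphi$, and take $\Delta_0>0$ small enough for (14). Condition (14) then holds when $N$ is at most a small multiple of $N_{\rm find}/\log\mathcal N$. If $x_1>0$, the event $y_1\ge x_1/5$ makes the bound in (13) negative. If $x_1=0$, then $x_0=1$, and the event $y_0\ge1/5$ does the same.

In both constructions, (15) shows that the failure probability, averaged over the labels, is at least $0.9/4>1/10$. Some fixed labeling therefore makes the algorithm fail with probability above $1/10$. ∎
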